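\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dH}{d_{\mathcal{H}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Concentration of random polytopes:\\ necessary and sufficient conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize, among all probability measures on $\R^d$, those whose random polytopes obey the weak or the strong Gnedenko law of large numbers, in additive and in multiplicative form. For measures with a finite mean and slowly changing normalizations, a series test gives the exact almost sure upper limit of the deviation from the expected convex hull. The underlying principle is that a random polytope which does not protrude from its expectation must also fill it. In an arbitrary $d$-dimensional norm this remains true, in mean and relative to the diameter, if the protrusion is $o(1/\log\log d)$ for sample sizes between $n^{1/3}$ and $n$, and this threshold is optimal. In a separable Banach space, no rate is needed if and only if the space has non-trivial type.
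\end{abstract}

\section{Introduction}

Let $X,X_1,X_2,\ldots$ be independent random vectors with distribution $\mu$ on $\R^d$, and let
\[
P_n=\mathrm{conv}\{X_i\}_1^n .
\]
When $\mu$ has a finite first moment, the expected convex hull $\E P_n$ is the compact convex set with support function $\theta\mapsto\E\max_{i\le n}\langle\theta,X_i\rangle$. We ask for which $\mu$ the polytope $P_n$ is asymptotically deterministic. Say that $\mu$ obeys the \emph{additive} Gnedenko law if there are non-random compact convex sets $K_n$ such that, for every $\eps\in(0,1)$,
\begin{equation}
\dH(P_n,K_n)\le\eps, \label{add}
\end{equation}
where $\dH$ is the Hausdorff distance. The \emph{multiplicative} law requires instead that
\begin{equation}
(1-\eps)K_n\subseteq P_n\subseteq(1+\eps)K_n . \label{mult}
\end{equation}
The law is \emph{weak} if the relation holds with probability tending to $1$, and \emph{strong} if almost surely it holds for all large $n$.

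For $d=1$ all four laws are understood. Gnedenko \cite{Gn} found necessary and sufficient conditions for the weak laws, and the strong laws are governed by the integral tests of Barndorff-Nielsen \cite{BN} and Resnick and Tomkins \cite{RT}.

In higher dimensions, Gaussian samples were treated by Geffroy \cite{Ge} and, in Banach spaces, by Goodman \cite{Go}. Convergence of the sample to a fixed set after multiplication by scalars was studied in \cite{Fi,DMR} and characterized in \cite{KR}. That is a different question, since the shape of $K_n$ need not converge and (\ref{add}) allows no rescaling. Fresen \cite{Fr} showed that for log-concave $\mu$ the polytope is close to the floating body up to a dilation, and also in Hausdorff distance if the density decays fast enough. Fresen and Vitale \cite{FV} replaced the floating body by $\E P_n$, and addressed high dimensions and the strong law, again for log-concave $\mu$. For general measures there are estimates of the mass missed by $P_n$, see \cite{BFGHR,Pa}, and of the probability that $P_n$ contains a given point, see \cite{HLO}. We know of no earlier characterization of (\ref{add}) or (\ref{mult}) for $d\ge2$.

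This paper gives such a characterization for all four laws. An outer inclusion $P_n\subseteq A$ is easy to analyze, as its probability is $\mu(A)^n$. An inner inclusion is a covering event: the sample has to visit every cap of a convex body. In \cite{Fr,FV} it is handled by a union bound over a net of directions, with log-concavity supplying the estimate in each direction. We show that no separate estimate is needed. The outer inclusions at neighbouring sample sizes force the inner one, and in fixed dimension they do so with no asymptotic loss in the constant (Theorem \ref{rate}).

We then determine how far this principle extends. In an arbitrary norm the dimension enters only through $\log\log d$ (Theorem \ref{high}), and this dependence cannot be removed (Theorem \ref{sharp}). The Banach spaces in which the principle holds without a rate are those of non-trivial type (Theorem \ref{type}), the same class that appears in Beck's strong law of large numbers for sums \cite{Be}.

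\section{Main results}

The \emph{depth} of a non-empty compact convex set $A\subset\R^d$ is
\[
D(A)=\inf\{\mu(\mathfrak H):\mathfrak H\supseteq A\text{ is a closed half-space}\}.
\]
Thus $D(x)=D(\{x\})$ is the usual half-space depth of a point. We write $B_2^d$ for the Euclidean unit ball and set $1/0=\infty$.

\begin{theorem}
\label{main}Let $\mu$ be any Borel probability measure on $\R^d$. For the additive law, set
\[
Z_\eps=\frac1{D(X+\eps B_2^d)} .
\]
For the multiplicative law, assume that $0$ is an interior point of the convex hull of the support of $\mu$, and set
\[
Z_\eps=\frac1{D((1-\eps)X)} .
\]
In both cases:
\begin{itemize}
\item[(i)] the weak law holds if and only if $\lim_{t\to\infty}t\,\PP\{Z_\eps>t\}=0$ for all $\eps\in(0,1)$;
\item[(ii)] the strong law holds if and only if $\E Z_\eps<\infty$ for all $\eps\in(0,1)$.
\end{itemize}
Whenever one of these laws holds, $\mu$ has a finite first moment and the law holds with $K_n=\E P_n$.
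\end{theorem}

These are the conditions of the classical weak and strong laws for sums, applied to the real variable $Z_\eps$. It is not enough that the marginals obey the one dimensional law, even uniformly. For the density proportional to $\exp(-|x|\sqrt{\log(e+|x|)})$, all marginals coincide and obey the additive weak law. Condition (i) asks that $\PP\{|X|>r+\eps\}/\PP\{\langle\theta,X\rangle>r\}\to0$. This ratio is $r^{(d-1)/2+o(1)}$, so the additive law fails for $d\ge2$.

Theorem \ref{main} will be deduced from an exact formula for rates. Call a sequence $(B_n)$ of compact convex sets containing $0$ \emph{admissible} if, for every $\eta>0$ and all large $n$,
\begin{equation}
B_m\subseteq(1+\eta)B_n\qquad\text{whenever }\ n/(\log n)^2\le m\le2n. \label{adm}
\end{equation}
For example, $(\log n)^a(\log\log n)^bB_2^d$ is admissible for all real $a,b$.

\begin{theorem}
\label{rate}Let $\mu$ be a probability measure on $\R^d$ with a finite first moment and let $(B_n)$ be admissible. Set
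\begin{align*}
\Delta_n&=\inf\{\lambda>0:P_n\subseteq\E P_n+\lambda B_n\ \text{ and }\ \E P_n\subseteq P_n+\lambda B_n\},\\
p_n(\lambda)&=\PP\{X\notin\E P_n+\lambda B_n\},
\end{align*}
where $\inf\emptyset=\infty$. Then, with probability $1$,
\begin{equation}
\limsup_{n\to\infty}\Delta_n=\inf\Big\{\lambda>0:\sum_np_n(\lambda)<\infty\Big\}. \label{strongrate}
\end{equation}
If $\mu$ has a finite moment of some order greater than $1$, then also
\begin{equation}
\inf\{\lambda>0:\PP\{\Delta_n>\lambda\}\to0\}=\inf\{\lambda>0:np_n(\lambda)\to0\}. \label{weakrate}
\end{equation}
\end{theorem}

Some condition like (\ref{adm}) is necessary. If $\mu$ is uniform on $B_2^d$, $d\ge2$, and $B_n=n^{-2/(d+1)}B_2^d$, then $p_n(\lambda)=0$ for large $\lambda$, whereas $\dH(P_n,B_2^d)$ is of order $(\log n/n)^{2/(d+1)}$, see \cite{Ba}.

\begin{corollary}
\label{radial}Let $p>0$ and let $\mu$ have density proportional to $\exp(-|x|^p)$ on $\R^d$. Let $\eps_n$ be the infimum of those $\eps>0$ for which (\ref{mult}) holds with $K_n=\E P_n$. Then, with probability $1$,
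\[
\limsup_{n\to\infty}\frac{\log n}{\log\log n}\,\eps_n=\frac{d+1}{2p}.
\]
\end{corollary}

In particular, the constant $8$ in the outer inclusion of \cite[Theorem 3]{FV}, as stated in the arXiv version, has to be replaced by one that depends on $d$. It fails for the Gaussian measure when $d\ge32$.

Now let $\mu$ be a probability measure with a finite first moment on a separable Banach space $V$ of dimension $d\le\infty$. Distances and diameters refer to the norm of $V$. The mean protrusion
\[
\omega_n=\E\max_{i\le n}\dist(X_i,\E P_n)
\]
depends only on the distribution of the real variable $\dist(X,\E P_n)$, and clearly $\omega_n\le\E\,\dH(P_n,\E P_n)$. The next theorem is a converse.

\begin{theorem}
\label{high}Let $n\ge8$, $1/\log n\le\eps\le1/2$ and $R=\diam(\E P_n)$. Suppose that $\omega_m\le\eps R$ for all integers $m\in[n^{1/3},n]$. Then
\[
\E\,\dH(P_n,\E P_n)\le C\eta R,
\]
where $C$ is a universal constant and
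\begin{equation}
\eta=\sqrt{\eps\log\eps^{-1}+\eps\log\log(3\min\{n,d\})}. \label{eta}
\end{equation}
If $V$ has type $p>1$, the second term in (\ref{eta}) may be omitted, with $C$ then depending on $V$.
\end{theorem}

For a non-degenerate symmetric measure on $\R^d$ one may take $\E P_n$ itself as the unit ball, which turns Theorem \ref{high} into a statement about (\ref{mult}). Concentration follows as soon as $\eps\log\log(3\min\{n,d\})\to0$. This threshold is the right one.

\begin{theorem}
\label{sharp}For infinitely many $d$ there is a symmetric probability measure on $\ell_1^d$ such that, with $n=d^6$ and a universal constant $C$,
\[
\tfrac12B_1^d\subseteq\E P_n\subseteq2B_1^d,\qquad
\sup_{m\ge n^{1/3}}\omega_m\le\frac C{\log\log d},\qquad
\E\,\dH(P_n,\E P_n)\ge\tfrac12 .
\]
\end{theorem}

\begin{theorem}
\label{type}A separable Banach space $V$ has type $p$ for some $p>1$ if and only if every probability measure on $V$ with a finite first moment satisfies
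\[
\E\,\dH(P_n,\E P_n)=o(\diam\E P_n)\quad\Longleftrightarrow\quad\omega_n=o(\diam\E P_n).
\]
\end{theorem}

\section{Notation}

The letters $C,c$ denote positive universal constants that may change from line to line, $h_A$ is the support function of $A$, and $B_1^d$ is the unit ball of $\ell_1^d$. If $Y,Y_1,Y_2,\ldots$ are i.i.d. integrable real variables, we write $Y_{(n)}=\max_{i\le n}Y_i$. Splitting a sample into two halves gives
\begin{equation}
\E Y_{(2n)}-\E Y_{(n)}\le2\E(Y_{(n)}-\E Y_{(n)})_+ . \label{double}
\end{equation}
Integrating tail probabilities gives
\begin{equation}
\E(Y_{(n)}-t)_+\le n\E(Y-t)_+\le2\E(Y_{(n)}-t)_+ , \label{tails}
\end{equation}
where the second inequality assumes $n\PP\{Y>t\}\le1$.

In a separable Banach space, $\E P_m$ is the set of all $\E\sum_1^mw_iX_i$ with random weights $w_i\ge0$, $\sum w_i=1$. It is compact and convex, increases with $m$, and has support function $\theta\mapsto\E\max_{i\le m}\theta(X_i)$. In the proofs of Theorems \ref{high}--\ref{type}, a \emph{density} is a probability density $f$ with respect to $\mu$, and its \emph{barycenter} is $\int xf(x)\,d\mu(x)$. Every point of $\E P_m$ is the barycenter of a density $f\le m$, namely $f(x)=\sum_i\E(w_i\mid X_i=x)$.

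We use three standard facts, for which see \cite{LT,Yu}. Let $W_i$ be independent centered random vectors in $V$. First, if $\|W_i\|\le\beta$ and $\sum\E\|W_i\|^2\le v$, then Yurinskii's inequality states that
\begin{equation}
\PP\Big\{\Big\|\sum W_i\Big\|>\E\Big\|\sum W_i\Big\|+t\Big\}\le\exp\Big(-\frac{ct^2}{v+\beta t}\Big). \label{yur}
\end{equation}
Second, if $V$ has type $p$, then $\E\|\sum W_i\|^p\le C_V\sum\E\|W_i\|^p$. Third, by a theorem of Pisier, if $V$ has no type $p>1$, then for every $d$ there are $e_0,\ldots,e_{d-1}\in V$ such that, for all scalars $a_i$,
\begin{equation}
\tfrac12\sum|a_i|\le\Big\|\sum a_ie_i\Big\|\le\sum|a_i| . \label{pisier}
\end{equation}

\section{Proofs}

The first lemma and its proof are due to Hayakawa, Lyons and Oberhauser \cite{HLO} when $A$ is a point or a ball. We include the argument because we need other convex sets.

\begin{lemma}
\label{absorb}For every non-empty compact convex set $A\subset\R^d$,
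\[
1-nD(A)\le\PP\{P_n\cap A=\emptyset\}\le\exp(d+1-nD(A)/2).
\]
\end{lemma}

\begin{proof}
If $P_n$ meets $A$, then every half-space containing $A$ contains a sample point. This gives the first inequality.

For the second, assume $D=D(A)>0$. Let $\rho_n$ be the least Euclidean distance between $P_n$ and $A$, and let $u_n=\PP\{\rho_n>0\}$. Suppose that $\rho_n>0$ is attained at $x\in P_n$ and $y\in A$. The half-space $\{z:\langle z-y,x-y\rangle\le0\}$ contains $A$, and $\rho_{n+1}<\rho_n$ if $X_{n+1}$ falls in it. Hence $\PP\{\rho_{n+1}<\rho_n\}\ge Du_n$. By Carath\'eodory's theorem, there are at most $d+1$ indices $i\le n+1$ such that deleting $X_i$ increases $\rho_{n+1}$. By exchangeability, and separating the cases $\rho_{n+1}=0$ and $\rho_{n+1}>0$,
\[
Du_n\le(u_n-u_{n+1})+\frac{d+1}{n+1}u_{n+1}.
\]
For $n\ge\lfloor2(d+1)/D\rfloor$ this gives $u_{n+1}\le\frac{1-D}{1-D/2}u_n\le e^{-D/2}u_n$, and the bound follows.
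\end{proof}

The next lemma shows that outer inclusions force the caps of $\E P_n$ to carry mass.

\begin{lemma}
\label{caps}In the setting of Theorem \ref{rate}, suppose that $\delta_n=np_n(1)\to0$. Suppose also that either $\sum_j\delta_{2^jn}<\infty$ for every $n$, or $\mu$ has a finite moment of order $p>1$. Then for every $\eta\in(0,1)$ and all large $n$,
\begin{equation}
\PP\{\langle\theta,X\rangle\ge h_{\E P_n}(\theta)-\eta h_{B_n}(\theta)\}\ge\frac\eta{4n}\qquad\text{for all }\theta\in S^{d-1}. \label{capmass}
\end{equation}
\end{lemma}

\begin{proof}
Put $Y=\langle\theta,X\rangle$, $h_n=\E Y_{(n)}$, $b_n=h_{B_n}(\theta)$ and
\[
S_n=n\E(Y-h_n-b_n)_+ .
\]
Take $n$ so large, independently of $\theta$, that $\delta=\sup_{m\ge n}\delta_m\le\eta/36$ and $b_{2m}\le\frac54b_m$ for all $m\ge n$. By (\ref{double}) and (\ref{tails}), $h_{2n}-h_n\le2(b_n+S_n)$. Since $n\PP\{Y>h_n+b_n\}\le\delta_n$,
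\[
S_n\le\tfrac12S_{2n}+\delta_n(h_{2n}+b_{2n}-h_n-b_n)_+\le\tfrac12S_{2n}+\delta_n(2S_n+3b_n).
\]
Iterate this, using $(1-2\delta)^{-1}\le\frac54$. With $\pi_k=\prod_{j<k}(1-2\delta_{2^jn})^{-1}$ we obtain
\[
S_n\le\pi_k2^{-k}S_{2^kn}+\tfrac{15}4\delta b_n\sum_{j\ge0}\big(\tfrac{25}{32}\big)^j\le\pi_k2^{-k}S_{2^kn}+\tfrac12\eta b_n .
\]
The first term on the right tends to $0$ as $k\to\infty$. Indeed, under the first hypothesis $\pi_k$ is bounded, and $S_N/N\le\E(Y-h_N)_+\to0$ because $h_N$ increases to the essential supremum of $Y$. Under the second, $\pi_k=e^{o(k)}$ and $S_N=O(N^{1/p})$ by (\ref{tails}). Thus $S_n\le\eta b_n/2$.

If $b_n=0$, then $Y_{(n)}=h_n$ almost surely. Otherwise we use
\[
0=\E(Y_{(n)}-h_n)\le-\eta b_n+(1+\eta)b_n\PP\{Y_{(n)}\ge h_n-\eta b_n\}+S_n .
\]
In either case $\PP\{Y_{(n)}\ge h_n-\eta b_n\}\ge\eta/4$, and the union bound gives (\ref{capmass}).
\end{proof}

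\begin{proof}[Proof of Theorem \ref{rate}]
If $\sum p_n(\lambda)=\infty$, then almost surely $X_n\notin\E P_n+\lambda B_n$ infinitely often. Also $\PP\{\Delta_n<\lambda\}\le(1-p_n(\lambda))^n$. This proves the inequalities $\ge$ in (\ref{strongrate}) and (\ref{weakrate}).

Conversely, suppose that $\sum p_n(\lambda)<\infty$ (the strong case), or that $np_n(\lambda)\to0$ and the moment assumption holds (the weak case). After rescaling $(B_n)$, it suffices to assume $\lambda<1$ and to bound $\Delta_n$ asymptotically by $1$. For large $n$ and $n/2<m\le n$ we have $\E P_m+\lambda B_m\subseteq\E P_n+B_n$, so that
\[
\delta_n=np_n(1)\le2\sum_{n/2<m\le n}p_m(\lambda).
\]
Hence Lemma \ref{caps} applies in both cases, and $\sum_k\delta_{2^k}<\infty$ in the strong case.

Fix $\eta\in(0,1)$. Let $N=2^k$ be large, $N/(\log N)^2\le m\le N$, and $x\in\E P_m+B_m$. By (\ref{capmass}), the set $x-(1+\eta)B_m$ has depth at least $\eta/(4m)$. Lemma \ref{absorb} and (\ref{adm}) give
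\begin{equation}
\PP\{x\notin P_N+(1+\eta)^2B_N\}\le\exp\Big(d+1-\frac{\eta N}{8m}\Big). \label{point}
\end{equation}
Consider the rescaled mass that the enlarged polytope misses,
\[
G_k=N\mu\big(\R^d\setminus(P_N+(1+\eta)^2B_N)\big).
\]
Let $J$ be the largest integer with $2^J\le(\log N)^2$. Classify each $x\in\R^d$ by the largest $j\in\{0,\ldots,J\}$ such that $x\in\E P_m+B_m$ for $m=2^{k-j}$. The points with no such $j$ have mass at most $\delta_N/N$. For $j<J$, the class $j$ has mass at most $2^{j+1}\delta_{2^{k-j-1}}/N$. Integrating (\ref{point}) with respect to $\mu$,
\[
\E G_k\le\delta_{2^k}+e^{d+1}\sum_{j=0}^{J-1}2^{j+1}e^{-\eta2^j/8}\delta_{2^{k-j-1}}+2^ke^{d+1-\eta2^J/8}.
\]
The weights $2^{j+1}e^{-\eta2^j/8}$ are summable and $2^J\ge ck^2$. So $\E G_k\to0$ in the weak case and $\sum\E G_k<\infty$ in the strong case. Now consider the event
\begin{equation}
G_k<\eta/8\quad\text{and}\quad P_{2N}\subseteq\E P_N+B_N . \label{event}
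\end{equation}
It fails with probability at most $8\E G_k/\eta+2\delta_{2^k}$. It therefore holds with probability tending to $1$ in the weak case, and almost surely for all large $k$ in the strong case.

Assume (\ref{event}) and let $N\le n<2N$. Then $P_n\subseteq\E P_n+(1+\eta)B_n$. Each half-space in (\ref{capmass}) has mass greater than $G_k/N$, so it meets $P_N+(1+\eta)^2B_N$, which lies in $P_n+(1+\eta)^3B_n$. Comparing support functions,
\[
\E P_n\subseteq P_n+\big((1+\eta)^3+\eta\big)B_n .
\]
Since $\eta$ was arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $Z_\eps=z_\eps(X)$ and $L_t=\{x:z_\eps(x)\le t\}$. These sets are closed, since depth is upper semicontinuous under translation.

\emph{Necessity.} Suppose that the weak law holds. In the additive case let $A_n=K_n+\frac\eps2B_2^d$. In the multiplicative case let $A_n=(1+\gamma)K_n$, where $(1-\gamma)/(1+\gamma)=1-\eps$. For large $n$ and all $x\in A_n$, the polytope $P_n$ meets $x+\eps B_2^d$, respectively contains $(1-\eps)x$, with probability at least $1/2$. By Lemma \ref{absorb}, $A_n\subseteq L_{2n}$, so
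\[
\PP\{Z_\eps>2n\}\le1-\mu(A_n).
\]
The right side is $o(1/n)$ because $\mu(A_n)^n\to1$. Under the strong law, almost surely $X_n\in A_n$ for all large $n$. The right side is then summable by the Borel--Cantelli lemma, and $\E Z_\eps<\infty$.

\emph{Sufficiency.} The condition in (ii) implies the one in (i), which we now assume. For $\theta\in S^{d-1}$ and $t>1$ put
\[
Y=\langle\theta,X\rangle,\qquad q(t)=\max\{s:\PP\{Y\ge s\}\ge1/t\}.
\]
Let $\sigma(t)=1$ in the additive case and $\sigma(t)=q(t)$ in the multiplicative case. For large $t$, $\sigma(t)$ is bounded below by a positive number independent of $\theta$. Indeed, in the multiplicative case the convex hull of finitely many points of the support contains a neighbourhood of $0$.

Fix $\eps<1/10$. For large $t$ and $x\in L_t$, the definition of depth gives
\begin{equation}
\langle\theta,x\rangle\le q(t)+2\eps\sigma(t). \label{Lt}
\end{equation}
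Choose $t_0$ so large that this holds, and $\mu(L_t)>1-1/(2t)$, for all $t\ge t_0$. The half-space $\{x:\langle\theta,x\rangle\ge q(2t)\}$ then meets $L_t$, whence
\begin{equation}
q(2t)\le q(t)+2\eps\sigma(t)\qquad(t\ge t_0). \label{qq}
\end{equation}
In particular $q(t)=O(t^{1/3})$, so $\mu$ has a finite second moment. We have
\[
\PP\{Y_{(n)}>q(2^jn)\}\le2^{-j},\qquad\PP\{Y_{(n)}<q(2^{-j}n)\}\le e^{-2^j},
\]
the latter for $2^j<n$. Moreover, uniformly in $\theta$,
\[
\E(q(2t_0)-Y_{(n)})_+\le\Big(1-\frac1{2t_0}\Big)^{n-1}\E(q(2t_0)-Y)_+\to0 .
\]
Summing the increments (\ref{qq}) against these probabilities yields
\begin{equation}
|\E Y_{(n)}-q(n)|\le C\eps\sigma(n) \label{mean}
\end{equation}
for all large $n$ and all $\theta$.

Take $B_n=B_2^d$ in the additive case and $B_n=\E P_n$, for large $n$, in the multiplicative case. The latter sequence is increasing, and it is admissible by (\ref{qq}) and (\ref{mean}), as $\eps$ is arbitrary. By (\ref{Lt}) and (\ref{mean}), for small $\eps$ and large $n$ we have $L_n\subseteq\E P_n+C\eps B_n$, so that
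\[
p_n(C\eps)\le\PP\{Z_\eps>n\}.
\]
Theorem \ref{rate} gives $\Delta_n\to0$, in probability under (i) and almost surely under (ii). It remains to note that $\E P_n\subseteq P_n+\eps\E P_n$ is equivalent to $(1-\eps)\E P_n\subseteq P_n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{radial}]
By Laplace's method, as $r\to\infty$ and with constants depending on $d$ and $p$,
\[
\PP\{|X|>r\}\sim c_1r^{d-p}e^{-r^p},\qquad
\PP\{\langle\theta,X\rangle>r\}\sim c_2r^{-p(d-1)/2}\PP\{|X|>r\}.
\]
The marginals thus lie in the Gumbel domain of attraction. Write $\E P_n=r_nB_2^d$. The first moments of the normalized maxima converge \cite[Section 2.1]{Re}, so $n\PP\{\langle\theta,X\rangle>r_n\}$ has a positive finite limit, and $r_n^p\sim\log n$. The sequence $B_n=\frac{\log\log n}{\log n}\E P_n$ is therefore admissible, and
\[
p_n(\lambda)=n^{-1}(\log n)^{(d-1)/2-p\lambda+o(1)}.
\]
Now apply (\ref{strongrate}).
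\end{proof}

In high dimensions we replace Lemma \ref{absorb} by a form of Maurey's empirical method. A point $z\in\E P_m$ is the barycenter of a density $f\le m$, and one tries to approximate it by $n^{-1}\sum f(X_i)X_i$. In a general norm this can fail for the given $f$. The next lemma finds a better density by running a Markov chain that nearly preserves barycenters. The splitting in Step 3 comes from the soft covering lemma of information theory \cite{Wy,HV}.

\begin{lemma}
\label{chain}Let $\mu$ be finitely supported in the unit ball of $V$. Let $n,\eps,\eta$ be as in Theorem \ref{high}, with $\eta$ less than a suitable universal constant, and assume $\omega_m\le5\eps$ for $n^{1/3}\le m\le n$. Set
\[
a=\lceil\eta^{-1}\log\eta^{-1}\rceil,\quad J=\lfloor\tfrac23\log_2n\rfloor,\quad m_j=\lceil2^{-j}n\rceil,\quad Q_j=\E P_{m_j}.
\]
Then $a\le J$, and for every integer $b\in[a,J]$ and every $z\in Q_b$ there is a density $f\le m_b$ such that
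\begin{equation}
\E\Big\|\frac1n\sum_{i=1}^nf(X_i)X_i-z\Big\|\le C\eta . \label{empirical}
\end{equation}
\end{lemma}

\begin{proof}
Since $\eta$ is small, $\eta^2\ge\eps\ge1/\log n$. Hence $n$ is large and $a\le J$. For $0\le j\le J$ we have $n^{1/3}\le m_j\le n$ and $m_j\le2^{1-j}n$. Put $g_j(x)=\dist(x,Q_j)$. By Markov's inequality, $\mu\{g_j\le10\eps\}^{m_j}\ge1/2$. Together with (\ref{tails}) this gives
\begin{equation}
\mu\{g_j>10\eps\}\le1/m_j,\qquad m_j\int(g_j-10\eps)_+\,d\mu\le10\eps . \label{outer}
\end{equation}

\emph{Step 1: the chain.} Let $r(x)$ be the largest $j\in[b,J]$ with $g_j(x)\le10\eps$, and let $r(x)=b$ if there is none. Let $\bar x$ be a nearest point to $x$ in $Q_{r(x)}$, so that
\begin{equation}
\|x-\bar x\|\le\max\{10\eps,g_b(x)\}. \label{bar}
\end{equation}
Choose a density $\kappa(x,\cdot)\le m_{r(x)}$ with barycenter $\bar x$, and a density $f_0\le m_b$ with barycenter $z$. Let $(\xi_k)$ be the Markov chain with initial density $f_0$ and transition density $\kappa$, and let $f_k$ be the density of $\xi_k$. Then $f_k\le m_b$ for all $k$. By (\ref{outer}) and (\ref{bar}), and since $\E\xi_{k+1}=\E\bar\xi_k$,
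\begin{equation}
\E\|\xi_k-\bar\xi_k\|\le20\eps,\qquad\|\E\xi_k-z\|\le20k\eps . \label{drift}
\end{equation}

\emph{Step 2: the chain can seldom spread quickly.} Let $s_k(x)$ be the largest $j\in[b,J]$ with $f_k(x)\le m_j$. For $0\le j\le J$, Markov's inequality and (\ref{outer}) give
\begin{equation}
\mu\{s_k<j\}\le2^j/n,\qquad\mu\{r<j\}\le2^j/n . \label{levels}
\end{equation}
Put $U_{2k}=s_k(\xi_k)$ and $U_{2k+1}=r(\xi_k)$. Say that there is a \emph{drop} at $t$ if $U_{t+1}<U_t-\lceil2\log_2U_t\rceil$. The law of $\xi_k$ restricted to the event $\{U_{2k}=j\}$ is at most $m_j\mu$, and so is the law of $\xi_{k+1}$ restricted to $\{U_{2k+1}=j\}$. By (\ref{levels}),
\[
\PP\{U_t=j,\text{ drop at }t\}\le2j^{-2}.
\]
Since $U_t\ge a$, a drop at a given $t$ has probability at most $C\eta$. Define
\[
\Lambda=\min\{J,\lceil\log_2(d/\eta^2)\rceil\},\qquad\varphi(j)=\log\min\{j,2\Lambda\},
\]
with $\Lambda=J$ if $d=\infty$. Distinguishing whether or not there is a drop,
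\begin{equation}
\E(\varphi(U_t)-\varphi(U_{t+1}))_+\le\sum_{j\ge a}\frac{2\log j}{j^2}+\frac{C\log a}a\le C\eta . \label{loss}
\end{equation}
Say that there is a \emph{leap} at $k$ if $U_{2k}\le\Lambda$ and $U_{2k+2}>1.1\,U_{2k}$. A leap raises $\varphi$ by at least $\log1.1$, while $0\le\varphi\le\log(2\Lambda)$. By (\ref{loss}), the expected number of leaps at times $k<L$ is at most $C\log(2\Lambda)+C\eta L$. Choose $L=\lceil\eta^{-1}\log(2\Lambda)\rceil$. By (\ref{eta}) we have $\eps\log(2\Lambda)\le C\eta^2$, and therefore
\begin{equation}
\frac1L\sum_{k<L}\PP\{\text{leap at }k\}\le C\eta,\qquad\eps L\le C\eta . \label{leaps}
\end{equation}

\emph{Step 3: the sampling error.} For a function $g$ write
\[
\mathcal E(g)=\E\Big\|\frac1n\sum_{i=1}^ng(X_i)X_i-\int xg(x)\,d\mu(x)\Big\| .
\]
Fix $k$ and split $f_k=f'+f''$, where $f'=f_k1_{\{s_k\le\Lambda\}}$. If $f''\ne0$, then $\Lambda<J$, $d<\infty$ and $f''\le m_{\Lambda+1}\le n\eta^2/d$. By John's theorem there is a Euclidean norm with $\|x\|\le|x|\le\sqrt d\|x\|$. Computing the variance in this norm gives $\mathcal E(f'')\le\eta$.

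In $\mathcal E(f')$ replace the vectors $X_i$ and $x$ by $\bar X_i$ and $\bar x$, keeping the weights. By (\ref{drift}) this costs at most $40\eps$. As $\mu$ lives in the unit ball,
\[
\mathcal E(f')\le40\eps+\int\E|u(y)-\E u(y)|\,d\mu(y),\qquad u(y)=\frac1n\sum_{i=1}^nf'(X_i)\kappa(X_i,y).
\]
Call a pair $(x,y)$ \emph{good} if $f'(x)\kappa(x,y)\le\eta^2nf_{k+1}(y)$, and \emph{bad} otherwise. Since $\E u(y)\le f_{k+1}(y)$, the part of $u(y)$ that comes from good pairs has variance at most $\eta^2f_{k+1}(y)^2$. The mean absolute deviation of the other part is at most twice its mean. Thus
\[
\mathcal E(f')\le40\eps+\eta+2\PP\{(\xi_k,\xi_{k+1})\text{ is bad}\}.
\]

The event $f_{k+1}(\xi_{k+1})<\eta$ has probability at most $\eta$. Suppose that it does not occur, and that there is no drop at $2k$ and no leap at $k$. We claim that $(\xi_k,\xi_{k+1})$ is good. Put $j=U_{2k}$ and $j'=U_{2k+2}$. If $j>\Lambda$, then $f'(\xi_k)=0$ and the claim is clear. Otherwise $r(\xi_k)\ge0.9j$ and $j'\le1.1j$. If $j'<J$, then $f_{k+1}(\xi_{k+1})>2^{-j'-1}n$, while if $j'=J$, then $n\le2^{3(j'+1)/2}$. In both cases $f_{k+1}(\xi_{k+1})\ge\frac13\eta n2^{-3j'/2}$, so
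\[
\frac{f'(\xi_k)\kappa(\xi_k,\xi_{k+1})}{nf_{k+1}(\xi_{k+1})}\le\frac{12}\eta\,2^{-j-0.9j+1.65j}\le\frac{12}\eta\,2^{-a/4}\le\eta^2 .
\]
This proves the claim, and shows that $\mathcal E(f_k)\le C\eta+2\PP\{\text{leap at }k\}$. By (\ref{drift}) and (\ref{leaps}), the density $f=L^{-1}\sum_{k<L}f_k$ satisfies (\ref{empirical}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{high}]
Since $\E\,\dH(P_n,\E P_n)\le\omega_n+R$, we may assume that $R>0$ and that $\eta$ is small. Normalize so that $R=1$ and $0\in\E P_n$. Replace each $X_i$ by a nearest point in a fixed finite $\eps$-net of $\E P_n$. For $m\le n$ this moves $\E P_m$, and $P_m$ in mean, by at most $2\eps$. We may thus assume the hypotheses of Lemma \ref{chain}, whose notation we keep.

Let $b\in[a,J]$ and $z\in Q_b$, and let $f$ satisfy (\ref{empirical}). Since $P_n$ lies in the unit ball,
\[
\dist(z,P_n)\le\Big\|\frac1n\sum f(X_i)X_i-z\Big\|+\Big|\frac1n\sum f(X_i)-1\Big| .
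\]
The last term has mean at most $(m_b/n)^{1/2}\le\eta$. Apply (\ref{yur}) to both sums, after centering, with $\beta,v\le C2^{-b}$ and $t=\eta$. For a universal $C_1$ we obtain
\begin{equation}
\PP\{\dist(z,P_n)>C_1\eta\}\le2\exp(-c\eta^22^b)\qquad(z\in Q_b). \label{pointwise}
\end{equation}

By (\ref{double}) and $m_j\le2m_{j+1}$, we have $\dH(Q_j,Q_{j+1})\le10\eps$ for $j<J$. Hence $\dH(\E P_n,Q_a)\le10a\eps\le C\eta$. Let $(X_i')$ be an independent copy of the sample. As $\dist(\cdot,P_n)$ is convex,
\begin{equation}
\E\sup_{z\in Q_a}\dist(z,P_n)\le\E\max_{i\le m_a}\dist(X_i',P_n). \label{ghost}
\end{equation}
Define $r(x)$ and $\bar x$ as in Step 1 above, with $b=a$. By (\ref{bar}), replacing $X_i'$ by $\bar X_i'$ changes the right side of (\ref{ghost}) by at most $15\eps$. The expected number of $i\le m_a$ with $r(X_i')=j$ is at most $4^{j+1}$. This follows from (\ref{levels}) if $j<J$, and from $n\le4^{J+1}$ if $j=J$. Since $\bar x\in Q_{r(x)}$, (\ref{pointwise}) gives
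\[
\PP\Big\{\max_{i\le m_a}\dist(\bar X_i',P_n)>C_1\eta\Big\}\le\sum_{j\ge a}2\cdot4^{j+1}e^{-c\eta^22^j}\le C\eta ,
\]
where we used $\eta\ge1/j$ for $j\ge a$. All these distances are at most $2$. It follows that $\E\sup_{z\in\E P_n}\dist(z,P_n)\le C\eta$. The other half of the Hausdorff distance has mean $\omega_n\le5\eps$.

If $V$ has type $p>1$, take $\eta=\sqrt{\eps\log\eps^{-1}}$. For any density $f\le m_b$ with barycenter $z$, the left side of (\ref{empirical}) is at most $C_V(m_b/n)^{1-1/p}$. For $b\ge a$ this is less than $\eta$, once $\eta$ is small in terms of $V$. The rest of the proof is unchanged.
\end{proof}

For the examples we use a simple observation. Suppose that the support of $\mu$ has diameter at most $\rho$, and let $z_A$ be the mean of $X$ conditioned on a set $A$ of positive measure. Selecting the first sample point in $A$, or $X_1$ if there is none, shows that
\begin{equation}
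\dist(z_A,\E P_m)\le\rho e^{-m\mu(A)}. \label{select}
\end{equation}

\begin{proof}[Proof of Theorem \ref{sharp}]
Let $T$ be a large integer. For $0\le k\le T$ set $M_k=T^{5^k}$ and $N_k=M_k^2$. Let $d=N_T+1$ and $n=d^6$, so that $\log\log d$ is of order $T$. Partition $\{1,\ldots,N_T\}$ into $N_k$ equal intervals, the \emph{cells of level $k$}. These partitions are nested. With $e_0,\ldots,e_{d-1}$ the unit vector basis, assign to a cell $I$ of level $k$ the point
\[
x_I=\Big(1-\frac kT\Big)e_0+\frac1{|I|}\sum_{i\in I}e_i .
\]
For $k<T$, the point $x_I$ is at distance $1/T$ from the average of the points assigned to its children, the cells of level $k+1$ inside $I$. For $k<T$ give each of $\pm x_I$ the mass $M_k/(nN_k)$. Divide the remaining mass equally among the points $\pm e_i$, $0\le i<d$. Each of these receives at least $1/(4d)$, and the support lies in $2B_1^d$.

Let $m\ge d^2$. By (\ref{select}), each $\pm e_i$ is within $4e^{-d/4}$ of $\E P_m$. Hence $\frac12B_1^d\subseteq\E P_m$, and the atoms of level $T-1$ are within $C/T$ of $\E P_m$. Now let $k\le T-2$. If $mM_k/n>1/T$, the children of a cell of level $k$ have total mass
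\[
\frac{M_{k+1}}{nN_k}=\frac{M_k^3}n\ge\frac Tm .
\]
By (\ref{select}), every atom of level $k$ is then within $C/T$ of $\E P_m$. The levels with $mM_k/n\le1/T$ together receive at most $4/T$ of the $m$ sample points in expectation. Therefore $\omega_m\le C/T$.

Finally, draw $n$ points. Let $H$ be the union of the cells $I$ of level less than $T$ for which $x_I$ belongs to the sample, and consider the functional
\[
\zeta(x)=x_0+\sum_{i\ge1,\ i\notin H}x_i .
\]
It has norm $1$ and is at most $1$ at every sample point. We have $\E|H|/N_T\le\sum_kM_k/N_k\le2/T$. The points $x_I$ of level $0$ have total mass $T/n$, so their average $z$ is within $4e^{-T}$ of $\E P_n$. Since $\zeta(z)=2-|H|/N_T$, we conclude that $\E\,\dH(P_n,\E P_n)\ge1-2/T-4e^{-T}\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{type}]
Suppose that $V$ has type $p>1$ and $\omega_n=o(\diam\E P_n)$. The diameters increase, so $\max_{n^{1/3}\le m\le n}\omega_m=o(\diam\E P_n)$, and Theorem \ref{high} applies with $\eps\to0$. The reverse implication holds in every space.

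Now suppose that $V$ has no type $p>1$. We combine the examples of Theorem \ref{sharp} into one measure. Construct finite blocks $A_0=\{0\},A_1,A_2,\ldots$ in rounds. In each round choose a large $T$ that exceeds the previous one and twice the norm of every point chosen so far. Take vectors $e_i$ satisfying (\ref{pisier}) with $d=N_T+1$, and define $x_I$ as before. Append the singletons $\{je_i\}$, $1\le j\le T$, $1\le i<d$, in order of increasing $j$. Then append one \emph{tree block}, consisting of the points $Tx_I$ for all cells of level less than $T$. Points of different blocks are regarded as distinct atoms. Let $\rho_s=\diam(A_0\cup\cdots\cup A_s)$.

For $s\ge1$, a singleton $A_s$ gets mass $1/n_s$, and a point of level $k$ in a tree block $A_s$ gets mass $M_k/(n_sN_k)$. The origin gets the rest. Here the integers $\tau_0<n_1<\tau_1<n_2<\cdots$ are chosen successively, so large that
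\[
\mu(A_s)\le\frac{2^{-s-1}}{\tau_{s-1}(1+\rho_s)}\qquad(s\ge1)
\]
and every atom of $A_0\cup\cdots\cup A_s$ has mass at least $\log(1+\rho_{s+1})/\tau_s$. The origin has mass at least $1/2$, the first moment is finite, and $\diam\E P_m\to\infty$.

Let $\tau_{s-1}\le m\le\tau_s$. The sample points from blocks later than $A_s$ have total expected norm at most $1$. Moving their mass to the origin therefore changes $\omega_m$, $\diam\E P_m$ and $\E\,\dH(P_m,\E P_m)$ by at most $C$. After this change, (\ref{select}) places every atom of the blocks before $A_s$ within distance $1$ of $\E P_m$. If $A_s$ is a singleton, it is within distance $1$ of such an atom. If $A_s$ is a tree block, the estimate of $\omega_m$ in the preceding proof applies with all distances multiplied by $T$. In both cases $\omega_m\le C$. Hence $\omega_m=o(\diam\E P_m)$.

On the other hand, let $A_s$ be a tree block, let $m=n_s$, and make the same change. The functional $\zeta$ of the preceding proof extends to $V$ with norm at most $2$. It is at most $T$ at all sample points, including those from earlier rounds. The point $Tz$ is within $C$ of $\E P_m$, and $\E\zeta(Tz)\ge2T-2$. Thus $\E\,\dH(P_m,\E P_m)\ge T/2-C$, while $\diam\E P_m\le4T+C$. This happens in every round, so the equivalence fails.
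\end{proof}

\end{document}
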